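# A short proof of the Hirai–Pap theorem on tree metrics and edge-disjoint S-paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an undirected graph with a terminal set $S$, nonnegative integral edge-costs, and an integer-valued tree metric $\mu$ on $S$. A path between terminals $s$ and $t$ earns $\mu(s,t)$ and pays for its edges. Hirai and Pap proved a min-max formula for the largest total profit of edge-disjoint paths, and showed that optimal paths can be found in polynomial time. Their theorem contains Mader's edge-disjoint $S$-paths theorem and Karzanov's minimum-cost version of it.

We give a short proof of both assertions. The proof of the formula is self-contained and uses neither LP-duality nor the theory of $T$-joins. An exchange along one alternating trail shows that the dual optimum is an integer. Raising the cost of one edge by one then reduces the formula to inner Eulerian graphs, where splitting-off applies. Like the original algorithm, ours uses $T$-join computations and the ellipsoid method.

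## 1 Introduction

Let $G=(V,E)$ be an undirected graph, possibly with parallel edges, and let $S\subseteq V$ be a set of *terminals*. The other nodes are *inner*. A path whose ends are two different terminals is an *$S$-path*, and a set of pairwise edge-disjoint $S$-paths is a *packing*. For a weight $\mu:\binom S2\to\mathbf Z_+$ and a cost $a:E\to\mathbf Z_+$, put
$$\operatorname{val}(\mu;G,a):=\max_{\mathcal P}\sum_{P\in\mathcal P}\bigl(\mu(s_P,t_P)-a(P)\bigr).$$
Here $\mathcal P$ ranges over packings, $s_P,t_P$ are the ends of $P$, and $a(P)$ is the total cost of its edges.

For $(\mu,a)=(1,0)$, this value was determined by Lovász [18] and Cherkassky [1] when $G$ is *inner Eulerian*, that is, when all inner nodes have even degree. Mader [19] settled general graphs. Karzanov [12, 13] treated constant $\mu$ with arbitrary nonnegative costs, in a proof of more than 60 pages. Hirai and Pap [8] extended these results to tree metrics.

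To state their theorem, call $F\subseteq E$ an *inner-odd-join* if $G-F$ is inner Eulerian. Let $d_\Gamma$ denote the distance in a tree $\Gamma$ with unit edge-lengths.

**Theorem 1.1** (Hirai–Pap [8, Theorem 1.1]). *Let $a:E\to\mathbf Z_+$. Let $\Gamma$ be a tree with vertices $p_s$ $(s\in S)$ such that $\mu(s,t)=\frac12d_\Gamma(p_s,p_t)$ is an integer for all $s,t\in S$. Then*
$$\operatorname{val}(\mu;G,a)=\min_\rho\max_F\sum_{e=uv\in E\setminus F}\Bigl(\tfrac12d_\Gamma(\rho(u),\rho(v))-a(e)\Bigr),\tag{1.1}$$
*where $\rho$ ranges over the maps $V\to V(\Gamma)$ with $\rho(s)=p_s$ $(s\in S)$, and $F$ ranges over inner-odd-joins. An optimal packing can be found in polynomial time.*

The purpose of this paper is to give a short proof of Theorem 1.1.

**Relation to the original proof.** We keep the overall plan of [8]: prove dual integrality, then delete edges until the graph is inner Eulerian. Both steps are carried out differently.

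For dual integrality, Hirai and Pap dualize the inner maximum by the Edmonds–Johnson theorem and encode a laminar odd-cut packing by a second tree. They then round in the product of the two trees while repeatedly rebuilding the second one. We leave the inner maximum as it is, so no odd cuts appear. Our rounding fixes one node at a time and rests on a single exchange argument.

For edge deletion, they prove a stability property of dual solutions by means of Karzanov's polynomial uncrossing process, and then analyze complementary slackness case by case. We show that none of this is needed. It is enough to know that the optimal dual *value* is an integer for every nonnegative integral cost.

**Other related work.** For $(\mu,a)=(1,0)$, there are the short proof of Schrijver [21] and the algorithmic proof of Iwata and Yokoi [11]. Keijsper, Pendavingh, and Stougie [15] derived an LP formulation of this case from Mader's theorem. Shortest disjoint paths in Mader's setting can be computed by Yamaguchi's reduction [24] to weighted linear matroid parity [10]. We know of no earlier proof of the full formula (1.1) besides that of [8].

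Several of our ingredients have precedents. The idea of deducing primal integrality from integral optimal values is due to Hoffman [9] and Edmonds and Giles [3]. Our exchange argument is a signed form of the alternating-trail argument behind Murota's M-convex functions on jump systems [20]. The convexity of such functions on a coordinatewise parity class was studied by Lassota and Ligthart [16] and by Liu [17], who also argues one coordinate at a time. The inner Eulerian case is due to Karzanov and Lomonosov [14]; we include a proof. The linear program in our algorithm is the one in [8].

**Organization.** Section 2 derives (1.1) from three statements. The classical one is proved in Section 3, and the other two in Section 4. Section 5 gives the algorithm, and Section 6 contains some remarks.

**Notation.** For $X\subseteq V$, let $\delta X$ be the set of edges with exactly one end in $X$. For a function $c$ on edges, $c(H)$ is its sum over $H$. The incidence vector of an edge $e$ is $1_e$. *Splitting off* two edges $uv,vu'$ means replacing them by an edge $uu'$, or just deleting them if $u=u'$.

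Loops affect neither side of (1.1), and both sides vanish if $S$ is empty or $\Gamma$ has no edge. So we assume that $G$ is loopless, $S\ne\emptyset$, and $\Gamma$ has an edge. Since $\mu$ is integral, all $p_s$ lie in one color class of the bipartite graph $\Gamma$. We call the vertices of this class *black*.

## 2 High-level idea for the proof of Theorem 1.1

Let $\bar\Gamma$ be the metric space obtained by regarding each edge of $\Gamma$ as a unit segment, and let $d$ be its metric. A *potential* is a map $\rho:V\to\bar\Gamma$ with $\rho(s)=p_s$ for $s\in S$. It is *integral* if its image lies in $V(\Gamma)$. For $e=uv$, write $d^\rho(e):=d(\rho(u),\rho(v))$.

Call $H\subseteq E$ *even* if every inner node has even degree in $H$. The even sets are exactly the complements of inner-odd-joins. Define
$$\Phi_a(H,\rho):=\tfrac12d^\rho(H)-a(H),\qquad \tau(G,a):=\min_{\rho}\ \max_{H\text{ even}}\Phi_a(H,\rho).$$
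The minimum is over all potentials and exists by compactness. A potential attaining it is *optimal*.

The edge set $H$ of a packing is even, and each of its paths satisfies $\mu(s_P,t_P)\le\frac12d^\rho(P)$ by the triangle inequality. Hence the packing has value at most $\Phi_a(H,\rho)$ for every $\rho$, and
$$\operatorname{val}(\mu;G,a)\le\tau(G,a).\tag{2.1}$$

We prove the following three statements under the hypotheses of Theorem 1.1.

**Proposition 2.1** (Dual Integrality). *The value $\tau(G,a)$ is an integer, and some integral potential is optimal.*

**Proposition 2.2** (Critical Graphs). *Suppose that $\tau(G-e,a)<\tau(G,a)$ for every edge $e$. Then $G$ is inner Eulerian, and $\Phi_a(E,\sigma)\ge\tau(G,a)$ for every potential $\sigma$.*

**Proposition 2.3** (Eulerian Case [14]). *If $G$ is inner Eulerian, then there are a packing $\mathcal P$ and a potential $\sigma$ with $\sum_{P\in\mathcal P}\mu(s_P,t_P)\ge\frac12d^\sigma(E)$.*

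*Proof of (1.1) from these propositions.* By Proposition 2.1, the right-hand side of (1.1) equals $\tau(G,a)$. In view of (2.1), it remains to show $\operatorname{val}(\mu;G,a)\ge\tau(G,a)$. We use induction on $|E|$.

If $\tau(G-e,a)\ge\tau(G,a)$ for some edge $e$, then an optimal packing in $G-e$ suffices. Otherwise Proposition 2.2 applies, and Proposition 2.3 provides $\mathcal P$ and $\sigma$. Since $a\ge0$, the value of $\mathcal P$ is at least
$$\tfrac12d^\sigma(E)-a(E)=\Phi_a(E,\sigma)\ge\tau(G,a).\qquad\square$$

## 3 Preliminaries

### 3.1 Laminar locking: Proof of Proposition 2.3

We use the splitting-off method of Lovász [18]; see also [6]. For $A\subseteq S$, an *$A$-cut* is a set $X\subseteq V$ with $X\cap S=A$. Let $\lambda(A)$ be the minimum of $|\delta X|$ over $A$-cuts. Counting edges gives
$$|\delta X|+|\delta Y|\ge|\delta(X\cap Y)|+|\delta(X\cup Y)|,$$
$$|\delta X|+|\delta Y|=|\delta(X\setminus Y)|+|\delta(Y\setminus X)|+2m,$$
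where $m$ is the number of edges between $X\cap Y$ and $V\setminus(X\cup Y)$. So a minimum $A$-cut $X$ and a minimum $A'$-cut $Y$ satisfy the following.

(i) If $A\subseteq A'$, then $X\cap Y$ is a minimum $A$-cut and $X\cup Y$ is a minimum $A'$-cut.

(ii) If $A\cap A'=\emptyset$, then $X\setminus Y$ is a minimum $A$-cut and $m=0$.

**The potential.** Root $\Gamma$ at any vertex. For an edge $k$ of $\Gamma$, let $\Gamma_k$ be the component of $\Gamma-k$ avoiding the root, and put $A_k:=\{s\in S\mid p_s\in\Gamma_k\}$. Let $X_k$ be an inclusion-minimal minimum $A_k$-cut.

By (i), $\Gamma_k\subseteq\Gamma_l$ implies $X_k\subseteq X_l$. By (ii), $\Gamma_k\cap\Gamma_l=\emptyset$ implies $X_k\cap X_l=\emptyset$. Hence, for each $v\in V$, the edges $k$ with $v\in X_k$ form a path starting at the root, possibly of length zero. Let $\sigma(v)$ be its last vertex. Then $\sigma(v)\in\Gamma_k$ if and only if $v\in X_k$. Thus $\sigma$ is a potential, and
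$$d^\sigma(E)=\sum_k|\delta X_k|=\sum_k\lambda(A_k).$$

**The packing.** By induction on $|E|$, we find a packing of $\mu$-weight at least $\frac12\sum_k\lambda(A_k)$. If no edge meets an inner node, take each edge as a path; the weight is $\frac12d^\sigma(E)$. Otherwise fix an edge $uv$ with $v$ inner.

Let $\mathcal A$ consist of all the sets $A_k$ and $S\setminus A_k$. Any two members of $\mathcal A$ are nested, are disjoint, or cover $S$. Call $X$ *blocking* if $u\in X$, $v\notin X$, and $X$ is a minimum $A$-cut for some $A\in\mathcal A$.

If $X$ and $Y$ are blocking, then $uv$ joins $X\cap Y$ to $V\setminus(X\cup Y)$. Applying (ii) to $X,Y$ and to their complements, we see that $X\cap S$ and $Y\cap S$ are not disjoint and do not cover $S$. So they are nested, and $X\cup Y$ is blocking by (i). Hence the union $Z$ of all blocking sets is empty or blocking.

There is another edge $vu'$ with $u'\notin Z$. If $Z=\emptyset$, this holds because $v$ has even degree. If $Z$ is blocking, it holds because otherwise $|\delta(Z\cup\{v\})|<|\delta Z|$.

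Split off $uv,vu'$. The graph stays inner Eulerian. Up to complementation, $|\delta X|$ changes only if $u,u'\in X$ and $v\notin X$, and then it drops by two. Suppose that such an $X$ is an $A$-cut with $A\in\mathcal A$. Since $u'\notin Z$, it was not minimum in $G$. The sizes of all $A$-cuts have the same parity, so $|\delta X|\ge\lambda(A)+2$ in $G$. Thus no $\lambda(A_k)$ decreases.

Apply induction to the new graph. Undoing the splitting turns its packing into edge-disjoint trails in $G$, and each trail contains a path with the same ends. $\square$

### 3.2 Convexity on trees

For $p,q\in\bar\Gamma$ and $\theta\in[0,1]$, let $[p,q]_\theta$ be the point of the segment $[p,q]$ at distance $\theta d(p,q)$ from $p$. We recall that the distance in a tree is convex (see [2]):
$$d([p,q]_\theta,[p',q']_\theta)\le(1-\theta)d(p,p')+\theta d(q,q').$$
To check this, first let $p=p'$. If the two segments have lengths $L,L'$ and share an initial part of length $m$, then the left-hand side is
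$$\theta L+\theta L'-2\min(\theta L,\theta L',m)\le\theta(L+L'-2m)=\theta d(q,q').$$
The case $q=q'$ is symmetric. The general case follows from the triangle inequality through $[p,q']_\theta$.

For potentials $\rho,\sigma$, define the potential $[\rho,\sigma]_\theta$ nodewise. For every cost $b$ and every $H\subseteq E$, we obtain
$$\Phi_b(H,[\rho,\sigma]_\theta)\le(1-\theta)\Phi_b(H,\rho)+\theta\,\Phi_b(H,\sigma).\tag{3.1}$$

**Lemma 3.1.** *Suppose that $\Phi_b(H,\rho)\le D$ for every even $H$, and that $\Phi_b(H,\sigma)<D$ for every even $H$ with $\Phi_b(H,\rho)=D$. Then $\tau(G,b)<D$.*

*Proof.* For small $\theta>0$, the right-hand side of (3.1) is less than $D$ for each of the finitely many even sets. $\square$

## 4 The min-max formula

### 4.1 A minimax lemma for signed graphs

In this subsection we consider an arbitrary graph, possibly with loops and parallel edges. Each edge $e$ has an integer weight $c(e)$ and consists of two *half-edges*, one at each end. Each half-edge has a sign, $+1$ or $-1$.

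An edge set $H$ is *Eulerian* if it has even degree at every node. For such $H$, let $x_u(H)$ be half the sum of the signs of its half-edges at $u$. This is an integer. For a vector $z$ indexed by the nodes, put
$$W(H,z):=c(H)+\sum_ux_u(H)z_u.$$
Let $B=\prod_uB_u$ be a face of the unit cube, so that each $B_u$ is $\{0\}$, $\{1\}$, or $[0,1]$. Define
$$M(B):=\max_{H\text{ Eulerian}}\ \min_{z\in B}W(H,z).$$

**Lemma 4.1.** *Every face $B$ contains a $0/1$ vector $z^*$ such that $W(H,z^*)\le M(B)$ for all Eulerian $H$.*

*Proof.* If $B$ is a point, there is nothing to prove. Otherwise choose $v$ with $B_v=[0,1]$, and let $B^0,B^1$ be the faces of $B$ given by $z_v=0$ and $z_v=1$. By induction on the dimension, it suffices to show that $M(B^0)\le M(B)$ or $M(B^1)\le M(B)$.

Let $\psi_u(x):=\min_{z_u\in B_u}xz_u$. This function is $0$, $x$, or $\min(0,x)$, so it is concave. Define the integer
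$$f(H):=c(H)+\sum_{u\ne v}\psi_u(x_u(H)).$$
Then, with all maxima taken over Eulerian sets,
$$M(B^0)=\max f,\qquad M(B^1)=\max\,(f+x_v),\qquad M(B)=\max\,\bigl(f+\min(0,x_v)\bigr).\tag{4.1}$$

**Claim 4.2.** *If $H,H'$ are Eulerian and $x_v(H)<x_v(H')$, then there are Eulerian sets $K,K'$ with*
$$x_v(K)=x_v(H)+1,\qquad x_v(K')=x_v(H')-1,\qquad f(K)+f(K')\ge f(H)+f(H').$$

We first finish the proof of the lemma, assuming the claim. Write $M:=M(B)$, and suppose that both $M(B^0)$ and $M(B^1)$ exceed $M$. Among the Eulerian sets with $f(H)\ge M+1$, choose $H$ with $x_v(H)$ largest. Among those with $f(H')+x_v(H')\ge M+1$, choose $H'$ with $x_v(H')$ smallest.

The last equation of (4.1) forces $x_v(H)<0<x_v(H')$, so the claim provides $K,K'$. By the choice of $H$ and $H'$, the integers $f(K)$ and $f(K')+x_v(K')$ are both at most $M$. This gives the contradiction
$$2M\ge f(K)+f(K')+x_v(K')\ge f(H)+f(H')+x_v(H')-1\ge2M+1.\qquad\square$$

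*Proof of Claim 4.2.* Consider the half-edges of $H\triangle H'$, with the signs on $H\setminus H'$ reversed. Their signs at a node $u$ sum to $2\Delta_u$, where $\Delta_u:=x_u(H')-x_u(H)$.

At each node $u$, pair half-edges of opposite signs for as long as possible. This leaves $2|\Delta_u|$ half-edges, all with the sign of $\Delta_u$. If $u\ne v$, pair these arbitrarily. At $v$, leave them unpaired; they are positive, and there are at least two of them.

Start from $v$ along an unpaired half-edge. Whenever we arrive at a node through a paired half-edge, we continue through its mate. Since each half-edge has at most one mate, no edge is repeated, and we stop at another unpaired half-edge, necessarily at $v$. The edge set $C$ of this closed trail is Eulerian. Hence so are $K:=H\triangle C$ and $K':=H'\triangle C$.

Let $y_u$ be half the sum of the modified signs of $C$ at $u$. Pairs of opposite signs contribute nothing to it. So $y_v=1$, and $y_u$ lies between $0$ and $\Delta_u$ for every $u$. Moreover,
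$$x_u(K)=x_u(H)+y_u,\qquad x_u(K')=x_u(H')-y_u,\qquad c(K)+c(K')=c(H)+c(H').$$
Thus $x_u(K)$ and $x_u(K')$ lie between $x_u(H)$ and $x_u(H')$ and have the same sum as these two numbers. The inequality for $f$ follows from the concavity of each $\psi_u$. $\square$

### 4.2 Dual integrality: Proof of Proposition 2.1

Let $\rho$ be an optimal potential. For each $v\in V$, choose an edge $I_v$ of $\Gamma$ whose segment contains $\rho(v)$, and let $b_v$ be its black end. Note that $b_s=p_s$ for $s\in S$.

For $z\in[0,1]^V$ vanishing on $S$, let $\rho_z(v)$ be the point of $I_v$ at distance $z_v$ from $b_v$. Each $\rho_z$ is a potential, and $\rho=\rho_{z^0}$ for some $z^0$.

For $e=uv\in E$, put $c(e):=\frac12d(b_u,b_v)-a(e)$. This is an integer, because $b_u$ and $b_v$ are both black. There are two kinds of edges.

- If $I_u\ne I_v$, then the path from $\rho_z(u)$ to $\rho_z(v)$ leaves $I_u$ and enters $I_v$ through ends that do not depend on $z$. Hence, with fixed signs,
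$$\tfrac12d^{\rho_z}(e)-a(e)=c(e)+\tfrac12(\pm z_u\pm z_v).$$
We give these signs to the half-edges of $e$.

- If $I_u=I_v$, then $c(e)=-a(e)$ and
$$\tfrac12d^{\rho_z}(e)-a(e)=c(e)+\tfrac12\max(z_u-z_v,\ z_v-z_u).$$
We replace $e$ by two parallel copies of weight $c(e)$, with signs $(+,-)$ and $(-,+)$ at $(u,v)$.

Finally, merge $S$ into one node. In the resulting signed graph, an edge set is Eulerian as soon as its degrees at the inner nodes are even. The vectors $z$ above form the face $B$ on which the coordinate of the merged node is $0$. We claim that
$$\max_{H\text{ even}}\Phi_a(H,\rho_z)=\max_{\tilde H\text{ Eulerian}}W(\tilde H,z)\qquad(z\in B).\tag{4.2}$$

For "$\le$", replace each edge of the second kind in $H$ by its copy with the larger contribution. For "$\ge$", observe that two copies of the same edge together contribute $-2a(e)\le0$, and that removing both preserves all parities. So we may assume that $\tilde H$ contains at most one copy of each edge. It then corresponds to an even set $H$ with $\Phi_a(H,\rho_z)\ge W(\tilde H,z)$.

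Take $z^*\in B$ from Lemma 4.1. Using (4.2) twice, we get
$$\max_H\Phi_a(H,\rho_{z^*})=\max_{\tilde H}W(\tilde H,z^*)\le M(B)\le\max_{\tilde H}W(\tilde H,z^0)=\tau(G,a).$$
So the integral potential $\rho_{z^*}$ is optimal, and $\tau(G,a)$ equals the integer $M(B)$. $\square$

### 4.3 Critical graphs: Proof of Proposition 2.2

Let $D:=\tau(G,a)$. An even set $H$ is *tight* for an optimal potential $\rho$ if $\Phi_a(H,\rho)=D$. Choose an optimal potential $\rho$ with the fewest tight sets, and let $H_0$ be any one of them.

**The set $H_0$ is tight for every optimal potential.** Let $\rho'$ be optimal. By (3.1), the midpoint $[\rho,\rho']_{1/2}$ is optimal, and its tight sets are tight for both $\rho$ and $\rho'$. By the choice of $\rho$, the midpoint has exactly the same tight sets as $\rho$. Hence $H_0$ is tight for $\rho'$.

**The set $H_0$ equals $E$.** Suppose that some edge $e$ is not in $H_0$, and put $b:=a+1_e$. Every even set satisfies $\Phi_b(H,\rho)\le D$, and equality requires $e\notin H$. If $\sigma$ is optimal for $(G-e,a)$, then every even set avoiding $e$ satisfies
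$$\Phi_b(H,\sigma)=\Phi_a(H,\sigma)\le\tau(G-e,a)<D.$$
Lemma 3.1 gives $\tau(G,b)<D$. By Proposition 2.1 for the cost $b$, we have $\tau(G,b)\le D-1$.

Let $\rho'$ be optimal for $(G,b)$. Every even $H$ satisfies $\Phi_a(H,\rho')\le\Phi_b(H,\rho')+1\le D$, so $\rho'$ is also optimal for $(G,a)$. But
$$\Phi_a(H_0,\rho')=\Phi_b(H_0,\rho')\le D-1,$$
so $H_0$ is not tight for $\rho'$, a contradiction.

Thus $E$ is even, and it is the only tight set for $\rho$. If some potential $\sigma$ had $\Phi_a(E,\sigma)<D$, then Lemma 3.1 would give $\tau(G,a)<D$, which is impossible. $\square$

This completes the proof of (1.1).

## 5 Polynomial solvability

The input is $(G,S,\mu,a)$, with numbers in binary. The tree $\Gamma$ need not be given. We use two standard algorithmic facts.

1. A minimum-weight $T$-join, that is, an edge set whose set of odd-degree nodes is $T$, can be found in polynomial time for arbitrary rational weights [4]; see [22, Chapter 29].
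2. For rational polytopes with a known bound on their vertex or facet complexity, linear optimization and separation are polynomially equivalent [7, Theorem 6.4.9].

### 5.1 Computing the value

Let $Q\subseteq\mathbf R^E$ be the convex hull of the incidence vectors of even sets. The even sets are the $\emptyset$-joins of the graph $G/S$ obtained by merging the terminals. By facts 1 and 2, we can separate over $Q$ in polynomial time.

Following [8], consider the linear program whose variables are a point $x\in Q$ and one $s$–$t$ flow $\varphi_{st}$ for each unordered pair of terminals. Each flow has a nonnegative variable for each direction of each edge, and a nonnegative value $|\varphi_{st}|$. We require the total flow on each edge $e$, over all pairs and both directions, to be at most $x(e)$. The objective is to maximize
$$\sum_{\{s,t\}}\mu(s,t)|\varphi_{st}|-\sum_{e\in E}a(e)x(e).\tag{5.1}$$
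Apart from $x\in Q$, there are polynomially many constraints. So fact 2 solves this program in polynomial time.

Every packing gives a feasible solution of the same value. Conversely, let $\rho$ be an optimal potential. Decomposing the flows into paths and cycles and using the triangle inequality, we see that (5.1) is at most
$$\sum_{e\in E}x(e)\bigl(\tfrac12d^\rho(e)-a(e)\bigr)\le\max_{H\text{ even}}\Phi_a(H,\rho)=\operatorname{val}(\mu;G,a).$$
Hence the optimum of the program equals $\operatorname{val}(\mu;G,a)$.

### 5.2 Finding the paths

Consider two operations: deleting an edge, and splitting off two edges $uv,vu'$ with $u\ne u'$, where the new edge costs $a(uv)+a(vu')$. After either operation, a packing in the new graph yields a packing of at least the same value in the old graph, by shortening trails to paths.

As long as some operation preserves $\operatorname{val}$, perform it. Each operation reduces the number of edges by one, and the total cost never increases. So $O(|E|^3)$ evaluations of $\operatorname{val}$, on instances of polynomial size, suffice.

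In the final graph, an optimal packing uses every edge, since an unused edge could be deleted. Each of its paths is a single edge, since two consecutive edges could be split off. Therefore the edges of the final graph themselves form an optimal packing. Undoing the operations gives an optimal packing in $G$. This completes the proof of Theorem 1.1. $\square$

## 6 Concluding remarks

### 6.1 Half-integral odd cuts

Although our proof uses no odd cuts, the half-integral certificate of [8] can be recovered from (1.1), as Hirai and Pap point out in their introduction. Let $\rho$ be an integral optimal potential. Put $\ell:=d^\rho-2a$ and $E^+:=\{e\mid\ell(e)>0\}$, and let $T$ be the set of odd-degree nodes of $E^+$ in $G/S$. Substituting $J=H\triangle E^+$ gives
$$2\operatorname{val}(\mu;G,a)=\ell(E^+)-\min\{|\ell|(J)\mid J\text{ is a }T\text{-join of }G/S\}.$$
Since all $p_s$ are black, every circuit of $G/S$ has even $|\ell|$-length. Under this condition, Seymour's theorem [23] states that the minimum equals the largest size of an integral packing of $T$-cuts under the capacities $|\ell|$. Halving such a packing gives the half-integral certificate.

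### 6.2 Scope

Hirai and Pap also prove that the problem is NP-hard when $\mu$ is not a truncated tree metric [8, Theorem 1.3]. That result is independent of Theorem 1.1, and we have not revisited it. Our algorithm still relies on the ellipsoid method, so it does not answer their question about a concise combinatorial algorithm. For background on the splitting-off and uncrossing techniques used in Section 3.1, see [5].
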